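# Variance-to-Mean Routing Is Asymptotically Optimal for Ex-Post Fair Allocation with Bounded Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck distributes a divisible resource among sites whose demands are revealed on arrival. The planner chooses the route and the allocations to maximize the expected minimum fill rate. For independent demands in $(0,1]$ with total mean $M$ and total variance $V$, we determine the optimal value at every capacity up to an additive $O(\log^2M/M)$. To this accuracy, the best dynamic routing policy is matched by a static one, which visits sites in decreasing order of their *variance-to-mean ratio*. When all sites share one ratio and the capacity is $c\le M$, the value is $(c/M)(1-2\sqrt V/M)$ up to the same error. It is attained by reserving one standard deviation of the remaining demand plus a polylogarithmic buffer. Earlier work proposes ordering sites by decreasing coefficient of variation. We show that on long routes its regret can exceed the optimal regret by an arbitrarily large factor, even under optimal allocation.

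*Key words:* Sequential Fair Allocation, Routing, Variance-to-Mean Ratio, Safety Stock, Optimal Stopping

## 1. Introduction

A mobile food pantry must decide how much to hand out at each stop before it learns the demand at later stops. If service is judged by the worst fill rate on the route, then the timing of bad news matters. An early surge in demand can be shared among many sites, while a late surge falls on a few. The planner therefore has two tools: holding stock in reserve, and ordering the stops so that uncertainty is resolved early.

Gao, Iravani and Sinclair (2026) study the two decisions jointly. They prove that a deterministic node should be visited last. For two nodes under Projected Proportional Allocation (PPA), and for particular families of distributions, they prove that the larger variance should go first when the means agree, and the smaller mean when the variances agree. From these cases they conjecture a general principle of routing by decreasing coefficient of variation (CV). They note that this order is not always optimal, and find that it performs well on small instances.

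These three cases do not identify the right index. Every ratio of the form $\text{variance}/\text{mean}^{\gamma}$ with $\gamma>0$ agrees with them, and the CV corresponds to $\gamma=2$. To separate the candidates, we look at long routes and ask:

> *How much minimum fill rate is lost to uncertainty when both decisions are made optimally? Which index should determine the route, and how much is gained by revising the route along the way?*

### 1.1. Main Contributions

All results concern the Ex-Post objective with independent demands in $(0,1]$, which may be discrete or continuous. We write $M$ and $V$ for the mean and variance of total demand, and $c$ for the capacity.

**Structure of Near-Optimal Allocation.** Suppose all nodes have the same variance-to-mean ratio (VMR), as i.i.d. nodes do. For $c\le M$ the optimal value is
$$\frac cM\Big(1-\frac{2\sqrt V}{M}\Big)+O\Big(\frac{\log^2M}{M}\Big).$$
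A version of PPA that reserves about one standard deviation of the remaining demand attains it (Theorem 2). PPA itself has regret bounded away from zero when demands are i.i.d. and nondegenerate and $c/M<1$ is fixed (Proposition 1).

**Structure of Near-Optimal Routing.** On every instance and at every capacity, the static decreasing-VMR route is within $O(\log^2M/M)$ of the best dynamic policy. To the same accuracy, the optimal value is given by a one-dimensional stopping problem that depends only on the means and variances (Theorem 3). So the right exponent is $\gamma=1$.

**Cost of Other Indices.** Fix $c/M<1$. With $N$ nodes split equally between two types of different VMR, visiting the lower-VMR type first costs $\Omega(N^{-1/2})$. Moreover, the regret of decreasing CV is not within any constant factor of the optimal regret (Theorem 4).

**Paper Organization.** Section 2 gives the model and our main tool. Sections 3 and 4 treat allocation and routing, and Section 5 concludes. Full proofs are in the appendices.

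### 1.2. Related Work

**Stochastic Fair Resource Allocation.** Lien, Iravani and Smilowitz (2014) introduced the sequential max-min fill rate problem and proved two-node sequencing results. Their paper and Gao et al. (2026) are the closest to ours. Manshadi, Niazadeh and Rodilitz (2023) introduced PPA and proved that it has the best worst-case guarantee under arbitrary correlation. They also analyze fixed target fill rates when total demand has a small CV. In our setting, a fixed target and a concentration inequality give a loss of $O(\sqrt{\log M/M})$ on every route, which is too coarse to compare routes.

Ma, Wang and Zheng (2023) derive threshold policies for a shortfall objective. Balseiro and Xia (2022) obtain square-root regret for fluid policies under egalitarian welfare, in a model where the resources arrive online. We are not aware of an earlier sharp regret constant or asymptotically optimal routing rule for the fill rate problem.

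**Purchasing under Rising Prices.** Our problem is approximately one of buying stock at a rising price while a forecast improves. Models of this kind appear in Wang, Atasu and Kurtuluş (2012) and Rajagopal et al. (2013). The Brownian version is a one-sided relative of the spaceship problem of Bather and Chernoff (1967). We take two ideas from that work. The derivative of the value solves a stopping problem (see also Karatzas and Shreve 1984), and a price inversely proportional to the remaining variance produces a square-root boundary.

Our comparison with Brownian motion follows the replacement method of Lindeberg (1922), and the index comes from the greedy rule for the fractional knapsack (Dantzig 1957). What we add is the reduction from fair routing to this problem, with error bounds that hold uniformly over distributions, capacities and dynamic routes.

## 2. Model and Preliminaries

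**Technical Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and $x^\pm=(\pm x)\vee0$. The standard normal density and tail are $\phi$ and $\bar\Phi$, and $B$ is a standard Brownian motion. Unless stated otherwise, $C$ and $O(\cdot)$ denote absolute constants. We use the functions
$$g(z)=\begin{cases}1,&z\le1,\\ z\,e^{(1-z^2)/2},&z>1,\end{cases}\qquad f(z)=\int_z^\infty g=\begin{cases}2-z,&z\le1,\\ e^{(1-z^2)/2},&z>1.\end{cases}$$

### 2.1. Problem Set-up

**Model Primitives.** There are $N$ nodes with independent demands of known distributions, scaled to lie in $(0,1]$. Node $i$ has mean $\mu_i$ and variance $v_i$, so $v_i\le\mu_i\le1$. Let $M=\sum_i\mu_i$ and $V=\sum_iv_i$, and assume $V>0$.

The truck starts with $c_1=c>0$ units. At stage $n$ it visits a new node $\sigma_n$, observes its demand $d_n$, and allocates $\pi_n\in[0,c_n\wedge d_n]$. This leaves $c_{n+1}=c_n-\pi_n$. A route is *static* if it is fixed in advance, and *dynamic* if $\sigma_n$ may depend on the history.

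Let $m_n$ and $\tau_n$ be the total mean and total variance of the nodes still unvisited after stage $n$. Thus $m_0=M$, $\tau_0=V$ and $\tau_n\le m_n$. Put $\xi_n=d_n-\mu_{\sigma_n}$.

**Objective.** The Ex-Post value of a policy is $W(c)=\mathbb E[\min_n\pi_n/d_n]$. Its supremum over all allocation and dynamic routing policies is $W^*(c)$. Its supremum on a static route $\sigma$ is $W^{\sigma}(c)$.

Let $\rho=1\wedge c/M$. We call $\rho-W(c)$ the *regret*. For fixed $\rho<1$, a planner who knows all demands obtains $\mathbb E[1\wedge c/\sum_nd_n]=\rho+O_\rho(1/M)$, so this agrees with the usual notion to the accuracy we need.

**Constants.** Set
$$L=\log M,\qquad K=4\sqrt L,\qquad\theta=AL,\qquad s(\tau)=\theta\big(1+(\log(\tau/\theta))^+\big),$$
where $A$ is a large absolute constant. Note that $\theta\le s(\tau)=O(L^2)$ for $0<\tau\le V$. Throughout, $M$ exceeds a sufficiently large absolute constant.

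### 2.2. Price System Formulation

The following picture motivates the definition but is not used in the proofs. Suppose the planner intends to serve all remaining nodes at a common fill rate. Lowering that rate frees capacity in proportion to the remaining mean $m_n$. A unit of safety stock therefore has a price of about $1/m_n$, which rises along the route. Meanwhile the safety stock fluctuates like a Brownian motion with time-to-go $\tau_n$.

Below, $p(\tau)$ is the price and $b(\tau)$ is the target safety stock. The function $U(\tau,x)$ is the marginal value of safety stock at level $x$, and $F(\tau,x)$ is the cost-to-go.

**Definition 1 (Price System).** Consider functions $p:(0,V]\to(0,\infty)$, $b:[0,V]\to\mathbb R$ with $b(0)=0$, and $U:(0,V]\times\mathbb R\to(0,\infty)$. Write $F(\tau,x)=\int_x^\infty U(\tau,y)\,dy$ and $z=x/\sqrt\tau$. The triple $(p,b,U)$ is a **price system** if the following hold.

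- **(P1)** $p$ is non-increasing, $\tau p(\tau)$ is non-decreasing, and $M\le1/p(V)\le M+1$.
- **(P2)** $U$ is non-increasing in $x$, equals $p(\tau)$ for $x\le b(\tau)$, and satisfies $p(\tau)\bar\Phi(z)\le U\le p(\tau)g(z)$.
- **(P3)** $U$ is locally Lipschitz, and each $U(\tau,\cdot)$ has a locally Lipschitz derivative. Almost everywhere (for the $x$-derivatives, at each fixed $\tau$),
$$\sqrt\tau\,|U_x|\le(1+z^+)U,\qquad \tau|U_{xx}|\vee\tau|U_\tau|\le3(1+z^+)^2U.$$
- **(P4)** For $0<\tau'<\tau\le V$ and all $x$,
$$F(\tau,x)-F(\tau',x)=\int_{\tau'}^\tau\Big[\tfrac12F_{xx}(t,x)-|p'(t)|\,(b(t)-x)^+\Big]dt.$$
- **(P5)** $b(\tau)\ge b(t)-K\sqrt{(\tau-t)\vee1}$ for $0\le t\le\tau\le V$.

The **value** of the price system is
$$\widehat W(c)=\rho\,\big(1-\Lambda(c-M)\big),\qquad\text{where }\Lambda(x)=F(V,x)-p(V)\,x^-.$$

### 2.3. Price System Properties

By (P1), $p$ is locally Lipschitz, $p(\tau)\le1/\tau$ and $|p'(\tau)|\le p(\tau)/\tau$. By (P2), $F$ is convex in $x$ and
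$$p(\tau)\,x^-\le F(\tau,x)\le p(\tau)\sqrt\tau\,f(z)\le p(\tau)\,(2\sqrt\tau+x^-).\tag{1}$$
Hence $0\le\Lambda\le2\sqrt V/M$. Since $U\le p$, the function $\Lambda$ is non-decreasing on $(-\infty,0]$.

We use two price systems, both verified in Appendix A. The first describes a route that uses up mean and variance in equal proportions.

**Lemma 1 (Explicit Price System).** *The functions $p^\circ(\tau)=V/(M\tau)$, $b^\circ(\tau)=\sqrt\tau$ and $U^\circ(\tau,x)=p^\circ(\tau)g(z)$ form a price system. Its value is*
$$\widehat W^\circ(c)=\rho\left(1-\frac{\sqrt V}{M}\,f\Big(\frac{(c-M)^+}{\sqrt V}\Big)\right).$$

The second uses the lowest prices that any route can offer. For $\tau\ge0$, define
$$H(\tau)=\max\Big\{\sum_i\mu_iy_i:\ \sum_iv_iy_i\le\tau,\ y\in[0,1]^N\Big\}.\tag{2}$$

**Lemma 2 (Optimal Price System).** *Let $p(\tau)=1/(1+H(\tau))$ and*
$$U(\tau,x)=\inf_{T\le\tau}\ \mathbb E\Big[p(\tau-T)\,\mathbf 1\{T<\tau\ \text{ or }\ x+B_\tau<0\}\Big],\tag{3}$$
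*where $T$ ranges over stopping times. Let $b(\tau)=\sup\{x:U(\tau,x)=p(\tau)\}$. Then $(p,b,U)$ is a price system.*

We denote the value of this second system by $\widehat W^*(c)$.

## 3. Near-Optimal Allocation Policy

### 3.1. Safety-Stock Policy

Fix a price system and let $\nu=\min\{n\ge0:\tau_n<\theta+1\}$. Set the safety stock to $a_n=b(\tau_n)+s(\tau_n)$ for $n\le\nu$, and to $a_n=0$ afterwards. The **safety-stock policy** allocates $\pi_n=\beta_nd_n$, where
$$\beta_0=1\wedge\frac{c}{M+a_0},\qquad\beta_n=\beta_{n-1}\wedge\frac{c_n}{d_n+m_n+a_n}.\tag{4}$$
The policy is feasible, because (P5) gives $m_n+a_n\ge\tau_n-K\sqrt{\tau_n\vee1}+\theta>0$ for $n\le\nu$. For comparison, PPA uses the fill rate $1\wedge c_n/(d_n+m_n)$.

**Theorem 1 (Two-Sided Bound).** *Fix a price system and any capacity $c>0$.*

*(a) Consider a policy, with static or dynamic routing, under which $m_n\le1/p(\tau_n)$ whenever $\tau_n>0$. Then $W(c)\le\widehat W(c)+CL^2/M$.*

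*(b) Consider a static route on which $m_n+1\ge1/p(\tau_n)$ whenever $\tau_n>0$. Then the safety-stock policy has $W(c)\ge\widehat W(c)-CL^2/M$.*

*Proof sketch.* At fill rate $\beta_n$, the safety stock in units of demand is $X_n=c_{n+1}/\beta_n-m_n$. We track the potential $\beta_n(1-F(\tau_n,X_n))$. Replacing a Gaussian increment by a demand of variance $v$ changes its expectation by roughly $vLU/\tau$.

This error is proportional to the marginal value $U$, by (P3). It can therefore be offset by $O(vL/\tau)$ units of stock, even late in the route when the price is high. These amounts add up to the buffer $s(V)=O(L^2)$, which is bought at the start at a price of about $1/M$. Shifting $X_n$ by $+s(\tau_n)$ leads to (a), and shifting it by $-s(\tau_n)$ leads to (b). Appendix B has the full proofs for this section.

### 3.2. One Standard Deviation of Safety Stock

Call a route *front-loaded* if $\tau_n/V\le m_n/M$ for all $n$, and *back-loaded* if $\tau_n/V\ge m_n/M$ for all $n$. Decreasing VMR is front-loaded, and increasing VMR is back-loaded.

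**Theorem 2 (One-Standard-Deviation Rule).** *Let $c>0$.*

*(a) On a front-loaded static route, policy (4) with $b(\tau)=\sqrt\tau$ has $W(c)\ge\widehat W^\circ(c)-CL^2/M$.*

*(b) A policy whose route is always back-loaded has $W(c)\le\widehat W^\circ(c)+CL^2/M$.*

*(c) If all nodes have the same VMR, then $W^*(c)=\widehat W^\circ(c)+O(L^2/M)$. In particular, for $c\le M$,*
$$W^*(c)=\frac cM\Big(1-\frac{2\sqrt V}{M}\Big)+O\Big(\frac{\log^2M}{M}\Big).$$

For $N$ i.i.d. nodes and fixed $c/M=\rho\le1$, the optimal regret is thus asymptotic to $2\rho\,\mathrm{CV}/\sqrt N$. Half of it pays for the initial reserve, and half pays for later reductions of the fill rate. PPA holds no reserve, and its regret does not vanish.

**Proposition 1 (Regret of PPA).** *Let demands be i.i.d. from a fixed nondegenerate distribution, and let $c=\rho M$ for a fixed $\rho\in(0,1)$. Then PPA has $\limsup_{N\to\infty}W(c)<\rho$.*

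## 4. Near-Optimal Routing Policy

### 4.1. Decreasing Variance-to-Mean Ratio (VMR)

Theorem 1 suggests that a route should keep as much mean as possible unvisited at each level of remaining variance. One static route does this at all levels at once.

**Theorem 3 (Decreasing VMR Routing).** *Visit the nodes in decreasing order of $v_i/\mu_i$, breaking ties arbitrarily, and use policy (4) with the price system of Lemma 2. For every $c>0$, the value $W(c)$ of this policy satisfies*
$$\widehat W^*(c)-\frac{C\log^2M}{M}\ \le\ W(c)\ \le\ W^*(c)\ \le\ \widehat W^*(c)+\frac{C\log^2M}{M}.$$

*Proof.* Under any routing policy, the indicator vector of the unvisited nodes is feasible in (2) for $\tau=\tau_n$. Hence $m_n\le H(\tau_n)\le1/p(\tau_n)$ on every sample path, and Theorem 1(a) gives the last inequality.

On the decreasing-VMR route, the unvisited nodes are those with the largest ratios $\mu_i/v_i$. When $\tau_n>0$ they form the greedy optimal solution of (2). Hence $m_n+1=1/p(\tau_n)$, and Theorem 1(b) gives the first inequality. ∎

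This order puts deterministic nodes last and agrees with both two-node theorems of Gao et al. (2026).

**Remark 1.** No formula in the means and variances alone can approximate $W^*$ uniformly to $o(1/M)$. Suppose a single node is random, with centered demand $\xi$, and $c=M$. Visiting that node first gives $W^*(c)=\mathbb E[1\wedge M/(M+\xi)]=1-\mathbb E[\xi^+]/M+O(M^{-2})$. Two moments do not determine $\mathbb E[\xi^+]$.

### 4.2. Decreasing Coefficient of Variation (CV)

Reversing the VMR order costs much more than the error in Theorem 3. The following result is proved in Appendix C.

**Theorem 4 (Cost of Other Indices).** *Fix $\rho\in(0,1)$ and let $c=\rho M$.*

*(a) Fix two distributions on $(0,1]$ with different VMRs, and take $r$ nodes of each type. Let $\sigma$ visit all nodes of lower VMR first. Then*
$$\liminf_{r\to\infty}\ \sqrt r\,\big(W^*(c)-W^\sigma(c)\big)>0.$$

*(b) For every $\varepsilon>0$ there is a sequence of instances with $N\to\infty$, built from two fixed distributions in fixed proportions, on which the decreasing-CV route $\sigma$ satisfies*
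$$\limsup\ \frac{\rho-W^*(c)}{\rho-W^\sigma(c)}\le\varepsilon.$$

Suppose a rule scores each node by its own distribution and visits higher scores first, with ties broken arbitrarily. By (a), it can be within $o(N^{-1/2})$ of optimal on all two-type instances only if a higher VMR always receives a higher score.

The two indices can also disagree completely. If $v_i$ is proportional to $\mu_i^\gamma$ with $1<\gamma<2$, then decreasing CV is increasing VMR, and Theorem 2(b) applies to it.

## 5. Conclusion

For bounded independent demands, the joint allocation and routing problem under the Ex-Post objective is solved to within $O(\log^2M/M)$ by sorting on the variance-to-mean ratio and holding a safety stock. Dynamic routing can improve on this only within that error.

Our constants are not optimized, so the bounds say nothing about routes with a handful of stops and do not conflict with the experiments of Gao et al. (2026). We leave open whether the logarithmic factors and the buffer $s$ can be removed. We also leave open which routes are best under the Forward objective of Lien et al. (2014).

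## Appendix A: Proof of Price System Properties in Section 2.3

**Proof of Lemma 1.** Properties (P1) and (P5) are immediate. For (P2), note that $\bar\Phi(z)\le\phi(z)\le g(z)$ when $z>1$.

On $z>1$ the function $U^\circ$ is a multiple of $x\tau^{-3/2}e^{-x^2/2\tau}$, so $U^\circ_\tau=\frac12U^\circ_{xx}$. There we also have $g'=(1/z-z)g$ and $g''=(z^2-3)g$. In particular $g'(1)=0$. On $z<1$ we have $U^\circ_\tau=-U^\circ/\tau$. These facts give (P3).

Next, $F^\circ=(V/M)\tau^{-1/2}f(z)$ solves the heat equation on $z>1$. On $z<1$ it is linear in $x$, and $F^\circ_\tau=-(V/M)\tau^{-2}(\sqrt\tau-x)$. This is (P4). The formula for the value follows from $f(z)-z^-=f(z^+)$. ∎

**Proof of Lemma 2.** The function $H$ is continuous, non-negative, non-decreasing and concave, with $H(V)=M$. This gives (P1), and
$$p(t)/a\le p(at)\le p(t)\le1\qquad(t\ge0,\ a\ge1).$$
The slopes of $H$ on $[0,V]$ are ratios $\mu_i/v_i\ge1$, so $|p'|\ge(M+1)^{-2}$ there.

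**Part I (Scaling).** By Brownian scaling,
$$U(\tau,z\sqrt\tau)=\inf_{T\le1}\mathbb E\big[p(\tau(1-T))\,\mathbf 1\{T<1\text{ or }z+B_1<0\}\big].$$
The right side is 1-Lipschitz in $z$. It also shows that
$$U(\tau,x)/a\le U(a\tau,\sqrt a\,x)\le U(\tau,x)\qquad(a\ge1).\tag{5}$$
So $U$ is locally Lipschitz on $\tau>0$.

We use three standard facts about a bounded stopping problem with a continuous value (Peskir and Shiryaev 2006, Sections 2 and 7):

- The process $U(\tau-t,x+B_t)$ is a submartingale.
- The horizon may be cut at an intermediate time, with $U$ as the terminal loss.
- On the open set $\{U<p\}$, the function $U$ is smooth and $U_\tau=\frac12U_{xx}$.

**Part II (Property P2).** The loss in (3) is non-increasing in $x$ and is at least $p(\tau)\mathbf 1\{x+B_\tau<0\}$. Taking $T=0$ gives $U\le p$. It remains to prove the upper bound for $z>1$.

Let $T$ be the first time $t$ with $x+B_t\le\sqrt{\tau-t}$, capped at $\tau$. If $T=\tau$, then $x+B_\tau\ge0$ and the loss is zero. Let $h(\tau,x)=g(z)/\tau$. The process $h(\tau-t,x+B_t)$ stopped at $T$ is a non-negative local martingale on $[0,\tau)$. It equals $1/(\tau-T)$ at $T$ when $T<\tau$. By Fatou's lemma,
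$$\mathbb E\big[\mathbf 1\{T<\tau\}/(\tau-T)\big]\le g(z)/\tau.$$
Since $p(\tau-T)\le\tau p(\tau)/(\tau-T)$, we obtain $U\le p(\tau)g(z)$. In particular $b(\tau)\le\sqrt\tau$.

**Part III (Property P5).** Let $t<\tau\le V$, $\ell=(\tau-t)\vee1$ and $x<b(t)-K\sqrt\ell$. Cut the horizon when the time-to-go reaches $t$. A stopping time $T\le\tau-t$ then incurs the loss $p(\tau-T)$ unless $B_T\ge K\sqrt\ell$. Its expected loss is therefore at least
$$p(\tau)+(M+1)^{-2}\,\mathbb E[T]-\mathbb P(B_T\ge K\sqrt\ell).$$
By Doob's inequality, $B$ reaches $\sqrt\ell$ by time $T$ with probability at most $\mathbb E[B_T^2]/\ell\le\mathbb E[T]$. By the strong Markov property and reflection, it then reaches $K\sqrt\ell$ in the remaining time with probability at most $2\bar\Phi(K-1)\le(M+1)^{-2}$.

So the expected loss is at least $p(\tau)$, which means $x\le b(\tau)$. The case $t=0$ also shows that $b$ is finite.

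**Part IV (Property P3).** Differentiating (5) at $a=1$ gives $-U\le\tau U_\tau+\frac x2U_x\le0$ wherever $U$ is differentiable. Put $w=-U_x\ge0$. For $x>b(\tau)$, the heat equation turns this into
$$0\le\tau w_x+xw\le2U.\tag{6}$$
Thus $w_x$ is bounded near the boundary, and $w$ has a right limit $w_0\ge0$ at $b=b(\tau)$. As $t\downarrow0$,
$$p(\tau)-O(t)\le U(\tau+t,b)\le\mathbb E\,U(\tau,b+B_t)=p(\tau)-w_0\sqrt{t/2\pi}+o(\sqrt t),$$
where the constants may depend on $\tau$. Hence $w_0=0$. Since $w=0$ to the left of $b$, the function $w(\tau,\cdot)$ is locally Lipschitz on $\mathbb R$.

By the first inequality in (6), $w\,e^{x^2/2\tau}$ is non-decreasing in $x$. Therefore
$$U(\tau,x)=\int_x^\infty w(\tau,y)\,dy\ \ge\ w(\tau,x)\sqrt\tau\ \bar\Phi(z)/\phi(z).$$
The normal hazard rate satisfies $\phi(z)/\bar\Phi(z)\le1+z^+$ and $|z|\phi(z)/\bar\Phi(z)\le(1+z^+)^2$. So $\sqrt\tau\,w\le(1+z^+)U$ and $|x|w\le(1+z^+)^2U$. The remaining bounds follow from $\tau|U_{xx}|\le2U+|x|w$ and $\tau|U_\tau|\le U+|x|w/2$.

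**Part V (Property P4).** Almost everywhere, $U_\tau=p'$ on $\{x\le b(\tau)\}$ and $U_\tau=\frac12U_{xx}$ elsewhere. Since $w$ vanishes on $(-\infty,b(t)]$ and at $+\infty$, for almost every $t$ we have
$$\int_x^\infty U_\tau(t,y)\,dy=p'(t)(b(t)-x)^++\tfrac12w(t,x).$$
Now integrate over $t$ and use $w=F_{xx}$. Fubini's theorem applies by (P2) and (P3). ∎

## Appendix B: Proof of Allocation Results in Section 3

Fix a price system. Put $\delta=M^{-2}$ and $R=K\sqrt M\le M/2$. We take $A$ large enough that $K\sqrt{\theta+1}\le\theta/2$.

We use Bernstein's maximal inequality. Consider independent centered variables, bounded by one in absolute value, with total variance $\tau$. The probability that some partial sum reaches $y>0$ is at most $\exp(-y^2/(2\tau+2y/3))$. This is at most $\delta$ in the two cases we need: $y=R$ with $\tau\le M$, and $y=\theta/2$ with $\tau\le\theta+1$.

Let $\eta(\tau)=2\sqrt\tau\,p(\tau)$, and define
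$$\underline G(\tau,x)=(1-\eta(\tau))\,F(\tau,x+s(\tau)),\qquad\overline G(\tau,x)=F(\tau,x-s(\tau)).$$
If $\nu\ge1$, then $\tau_n\ge\theta$ for all $n\le\nu$. So we only evaluate these functions at $\tau\ge\theta$ or $\tau=V$, where $\eta(\tau)\le1/2$. At such $\tau$, splitting the integral defining $F$ at $K\sqrt\tau$ and using (1) gives
$$F(\tau,y)\le U(\tau,y)\,(K\sqrt\tau-y)^++\delta.\tag{7}$$

We need two lemmas, whose proofs are in Appendix B.1.

**Lemma 3 (One-Step Drift).** *Let $\xi$ have mean zero and variance $v$, with $|\xi|\le1$. Let $\theta\le\tau-v\le\tau\le V$ and $\epsilon=s(\tau)-s(\tau-v)$. If $A$ is large enough, then:*

*(a) $\mathbb E\,\underline G(\tau-v,x-\xi)\ge\underline G(\tau,x)-\epsilon\delta$ for all $x$;*

*(b) $\mathbb E\,\overline G(\tau-v,x-\xi)\le\overline G(\tau,x)+\epsilon\delta$ for all $x\ge b(\tau)+s(\tau)$.*

**Lemma 4 (Initial Fill Rate).** *Let $\bar\beta=1\wedge c/(M-R)$ and $\bar x=c/\bar\beta-M=(c-M)\vee(-R)$. For both $G=\underline G$ and $G=\overline G$,*
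$$\bar\beta\,(1-G(V,\bar x))=\widehat W(c)+O(L^2/M).$$

**Proof of Theorem 1.** For positive non-increasing fill rates $\beta_n$, put $X_n=c_{n+1}/\beta_n-m_n$. We track $\Psi_n=\beta_n(1-G(\tau_n,X_n))$ for $n\le\nu$, with $G=\underline G$ in part (a) and $G=\overline G$ in part (b).

Split stage $n$ into two steps. In the *demand step*, the fill rate stays at $\beta_{n-1}$ and the state moves to $(\tau_n,X_{n-1}-\xi_n)$. Given the history and the choice of $\sigma_n$, the variable $\xi_n$ has mean zero and variance $\tau_{n-1}-\tau_n$. So Lemma 3 applies to this step, also under dynamic routing.

In the *reduction step*, the fill rate $\beta$ falls from $\beta_{n-1}$ to $\beta_n$. With $m'=d_n+m_n$, the safety stock $x=c_n/\beta-m'$ rises from $X_{n-1}-\xi_n$ to $X_n$. Along the way,
$$\frac{d}{d\beta}\big[\beta(1-G(\tau_n,x))\big]=1-G(\tau_n,x)+(x+m')\,G_x(\tau_n,x).\tag{8}$$

**Part (a).** Keep the policy's route, and replace its fill rates by $\beta_0=\bar\beta$ and $\beta_n=\beta_{n-1}\wedge\pi_n/d_n$. Recompute the capacities as $c_{n+1}=c-\sum_{k\le n}\beta_kd_k\ge0$. The original minimum fill rate is at most $1\wedge c/\sum_nd_n$, which exceeds $\bar\beta$ with probability at most $\delta$. Hence $W(c)\le\mathbb E\beta_N+\delta$.

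In bounding $\mathbb E\beta_N$ we may assume that all $\beta_n$ are positive. Otherwise, take a convex combination of $\beta_1,\dots,\beta_N$ with the feasible constant rate $\bar\beta\wedge c/N$, and let the weight on the constant tend to zero.

Consider a reduction step, and put $y=x+s(\tau_n)$. Suppressing the argument $\tau_n$, the derivative (8) equals
$$1-(1-\eta)\big[F(y)+yU(y)+(m'-s)U(y)\big].$$
By convexity and (1), $F(y)+yU(y)\le F(0)\le\eta$. By the hypothesis on the route, $(m'-s)U(y)\le m_np(\tau_n)\le1$. So the derivative is at least $1-(1-\eta)(1+\eta)\ge0$, and lowering $\beta$ cannot raise the potential.

The values of $\epsilon$ in Lemma 3 sum to at most $s(V)$ along any path. Lemmas 3(a) and 4 therefore give
$$\mathbb E\Psi_\nu\le\Psi_0+\delta s(V)\le\widehat W(c)+CL^2/M.$$

It remains to compare $\beta_N$ with $\Psi_\nu$. Given the history at stage $\nu$, the total unvisited demand $D$ is at least $m_\nu-\theta/2$ with probability at least $1-\delta$. We claim that on this event
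$$\beta_N\le\beta_\nu\big(1-p(\tau_\nu)\,(X_\nu+\theta/2)^-\big).\tag{9}$$
This is clear if $X_\nu\ge-\theta/2$. Otherwise $m_\nu>\theta/2$, because $X_\nu+m_\nu\ge0$. Then $\beta_ND\le c_{\nu+1}$ gives
$$\frac{\beta_N}{\beta_\nu}\le\frac{X_\nu+m_\nu}{m_\nu-\theta/2}=1-\frac{(X_\nu+\theta/2)^-}{m_\nu-\theta/2},$$
and (9) follows from $m_\nu\le1/p(\tau_\nu)$.

The right side of (9) is always non-negative, since $X_\nu\ge-m_\nu$. By (7) and $K\sqrt{\tau_\nu}\le\theta/2$, we have
$$\underline G(\tau_\nu,X_\nu)\le p(\tau_\nu)(X_\nu+\theta/2)^-+\delta.$$
Hence $\mathbb E\beta_N\le\mathbb E\Psi_\nu+2\delta$, which proves (a).

**Part (b).** Under policy (4), we have $X_0=(c-M)\vee a_0$ and $X_n=(X_{n-1}-\xi_n)\vee a_n$. In particular $X_n\ge a_n$, so Lemma 3(b) applies to every demand step up to stage $\nu$.

During a nontrivial reduction step with $n\le\nu$, the point $y=x-s(\tau_n)$ satisfies $y\le b(\tau_n)$. Hence $U(y)=p(\tau_n)$, and the derivative (8) equals
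$$1-\big[F(y)+yp\big]-(s+m')p\ \le\ 1-(1+m_n)p\ \le\ 0.$$
Here we used (1) and the hypothesis on the route. So lowering $\beta$ cannot lower the potential.

By (P5), $a_0\ge-R$, and so $\beta_0\le\bar\beta$. The same calculation with $m'=M$ covers the initial reduction from $\bar\beta$ to $\beta_0$. With Lemmas 3(b) and 4, we get
$$\mathbb E\beta_\nu\ge\mathbb E\Psi_\nu\ge\bar\beta\,(1-\overline G(V,\bar x))-\delta s(V)\ge\widehat W(c)-CL^2/M.$$

Finally, $X_\nu\ge a_\nu\ge\theta-K\sqrt{\theta+1}\ge\theta/2$. After stage $\nu$, the fill rate falls only if some partial sum of $\xi_{\nu+1},\xi_{\nu+2},\dots$ exceeds $X_\nu$. This has probability at most $\delta$, so $\mathbb E\beta_N\ge\mathbb E\beta_\nu-\delta$. ∎

**Proof of Theorem 2.** Apply Theorem 1 to the price system of Lemma 1, for which $1/p^\circ(\tau_n)=M\tau_n/V$. This gives (a) and (b). If all VMRs are equal, then every route is both front-loaded and back-loaded, which gives (c). ∎

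**Proof of Proposition 1.** Let $\mu$ and $v$ be the common mean and variance. The product $Y_n=\prod_{i\le n}(1+\xi_i/m_{i-1})$ is a martingale with mean one. By induction, PPA has fill rate $\rho/Y_n$ at stage $n$ as long as $Y_1,\dots,Y_n\ge\rho$.

Choose $a>0$ with $q=\mathbb P(d_1\ge(1+a)\mu)>0$, and choose $\zeta\in(\rho,1)$ with $\zeta(1+a)>1$. We have
$$\operatorname{Var}Y_{N-k}\le\prod_{i>k}\Big(1+\frac{v}{i^2\mu^2}\Big)-1\le e^{v/(k\mu^2)}-1.$$
By Doob's inequality there is a $k\ge1$, independent of $N$, such that $\min_{n\le N-k}Y_n\ge\zeta$ with probability at least $1/2$. Independently, the last $k$ demands are all at least $(1+a)\mu$ with probability $q^k$.

When both events occur, the last fill rate is at most $\rho/(\zeta(1+a))<\rho$. On every path the minimum fill rate is at most $1\wedge c/\sum_nd_n$, which tends to $\rho$ in mean. The claim follows. ∎

### B.1. Auxiliary Lemmas

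**Proof of Lemma 3.** In this proof, $C$ and $O(\cdot)$ do not depend on $A$. Since $\epsilon=\theta\log(\tau/(\tau-v))$, we have
$$ALv/\tau\le\epsilon\le v\le1.$$

Let $\bar U=U+\delta$. For $t\ge\theta$ and $z>K$, (P2) gives $(1+z)^2U\le(1+z)^2g(z)\le\delta$. So (P3) implies, for $t\ge\theta$ and without restriction on $x$,
$$|U_x|\le C\sqrt{L/t}\ \bar U,\qquad|U_{xx}|\vee|U_\tau|\le C(L/t)\,\bar U.$$
Fix $y$, and put $u=\bar U(\tau,y)$ and $\omega=Lu/\tau$. Since $L/t\le1$, the function $\log\bar U$ is $C$-Lipschitz on the rectangle $[\tau-v,\tau]\times[y-2,y+2]$. On this rectangle, therefore, $\bar U\le Cu$ and $|U_{xx}|\vee|U_\tau|\le C\omega$.

It follows that $F_{xx}(t,y)=U(t,y)-U(t,y+1)+O(\omega)$, and this varies by $O(\omega)$ over $t\in[\tau-v,\tau]$. Hence (P4) gives
$$F(\tau,y)=F(\tau-v,y)+\tfrac v2F_{xx}(\tau-v,y)-I+O(v\omega),$$
where
$$I=\int_{\tau-v}^\tau|p'(t)|\,(b(t)-y)^+\,dt.$$
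Since $\mathbb E|\xi\mp\epsilon|^3\le4v$, Taylor's theorem gives
$$\mathbb EF(\tau-v,y-\xi\pm\epsilon)=F(\tau-v,y)\mp\epsilon U(\tau-v,y)+\tfrac{v+\epsilon^2}2F_{xx}(\tau-v,y)+O(v\omega).$$
We also have $U(\tau-v,y)=U(\tau,y)+O(\omega)$, $v\omega\le\epsilon u/A$ and $\epsilon^2F_{xx}(\tau-v,y)\le C\epsilon u/\sqrt A$. For large $A$, the two expansions combine to give
$$\big|\,\mathbb EF(\tau-v,y-\xi\pm\epsilon)-F(\tau,y)-I\pm\epsilon U(\tau,y)\,\big|\le\epsilon u/2.\tag{10}$$

**Part (a).** Take $y=x+s(\tau)$ and the lower signs in (10). Then
$$\mathbb EF(\tau-v,y-\xi-\epsilon)\ge F(\tau,y)+I+\epsilon u/2-\epsilon\delta.$$
Multiply by $1-\eta(\tau-v)\in[\frac12,1]$. It then suffices to show that
$$\big(\eta(\tau-v)-\eta(\tau)\big)F(\tau,y)\le I/2+\epsilon u/4.\tag{11}$$

The first factor is at most $2\sqrt\tau\int_{\tau-v}^\tau|p'(t)|\,dt$. For $t\in[\tau-v,\tau]$, (P5) gives $b(t)\ge-K\sqrt\tau$. So by (7),
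$$F(\tau,y)\le u\,(K\sqrt\tau+y^-)\le u\,\big(2K\sqrt\tau+(b(t)-y)^+\big).$$
Using $|p'(t)|\le t^{-2}\le4\tau^{-2}$, the left side of (11) is at most $16Kuv/\tau+2\sqrt\tau\,uI$.

The first term is at most $16K\epsilon u/\theta\le\epsilon u/4$. In the second, $2\sqrt\tau\,u\le2/\sqrt\theta+2\delta\sqrt M\le1/2$. This proves (11).

**Part (b).** Take $y=x-s(\tau)\ge b(\tau)$ and the upper signs in (10). By (P5), $(b(t)-y)^+\le K$ for $t\in[\tau-v,\tau]$. Where this quantity is positive, $p(t)=U(t,y)\le Cu$, and so $|p'(t)|\le Cu/\tau$. Hence $I\le CKuv/\tau\le\epsilon u/2$, and
$$\mathbb EF(\tau-v,y-\xi+\epsilon)\le F(\tau,y)-\epsilon U(\tau,y)+\epsilon u=F(\tau,y)+\epsilon\delta.\qquad∎$$

**Proof of Lemma 4.** The function $F(V,\cdot)$ is $1/M$-Lipschitz, and $s(V)=O(L^2)$. By (1), $\eta(V)F(V,\bar x)=O(K/M)$. So it suffices to prove the estimate with $F$ in place of $G$. For $c\ge M$ it is then an identity.

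For $c<M$, we have $\bar x\in[-R,0)$ and $\bar\beta=\rho/(1+\bar x/M)$. By (P1),
$$1-F(V,\bar x)=1+\bar x/M-\Lambda(\bar x)+O(R/M^2).$$
Since $0\le\Lambda\le2/\sqrt M$, this gives $\bar\beta(1-F(V,\bar x))=\rho(1-\Lambda(\bar x))+O(K/M)$. Finally, $\Lambda'=p(V)-U(V,\cdot)$ on the negative axis, so (P2) gives
$$0\le\Lambda(\bar x)-\Lambda(c-M)\le p(V)\int_R^\infty\bar\Phi(y/\sqrt V)\,dy\le\delta.\qquad∎$$

## Appendix C: Proof of Routing Results in Section 4

**Proof of Theorem 4.** Here $p$, $U$, $F$ and $\Lambda$ belong to the price system of Lemma 2. In both parts, $M$ and $V$ are fixed multiples of a parameter $r\to\infty$, so $L^2/M=o(\sqrt V/M)$. In both parts, $\sigma$ visits the nodes in increasing order of VMR. Theorems 2(b) and 3 then give
$$\rho-W^\sigma(c)\ge(2-o(1))\,\rho\frac{\sqrt V}{M},\qquad\rho-W^*(c)=\rho\,\Lambda(c-M)+o\Big(\frac{\sqrt V}{M}\Big).\tag{12}$$

**Part (a).** By concavity, $H(\tau)\ge M\tau/V$ on $[0,V]$. Since the two VMRs differ, $H$ is not this linear function. So $H(V/2)=(1+\kappa)M/2$ for some $\kappa>0$ that does not depend on $r$. By (P2),
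$$U\le U^\circ\ \text{ everywhere},\qquad U(V/2,\cdot)\le U^\circ(V/2,\cdot)/(1+\kappa).$$

Let $T$ be the first time $t$ with $x+B_t\le\sqrt{V-t}$, capped at $V/2$. Along the path $(V-t,x+B_t)$ up to time $T$, the function $U^\circ$ gives a bounded martingale and $U$ gives a submartingale. Therefore
$$U^\circ(V,x)-U(V,x)\ \ge\ \frac{\kappa}{1+\kappa}\,\mathbb E\big[U^\circ(V/2,x+B_{V/2})\,\mathbf 1\{T=V/2\}\big].$$
By scaling, the expectation equals $\psi(x/\sqrt V)/M$ for a fixed function $\psi\ge0$ that is positive on $(1,\infty)$.

Integrating over $x\ge0$ gives $F(V,0)\le(2-\kappa')\sqrt V/M$, where $\kappa'>0$ does not depend on $r$. Since $\Lambda(c-M)\le\Lambda(0)=F(V,0)$, the claim follows from (12).

**Part (b).** Fix an integer $j\ge3$ and take the following two types.

| Type | Number of nodes | Demand, uniform on | CV | VMR | Total mean | Total variance |
|---|---|---|---|---|---|---|
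| 1 | $r$ | $\{1/2,\ 1\}$ | $1/3$ | $1/12$ | $3r/4$ | $r/16$ |
| 2 | $j^3r$ | $\{j^{-2},\ 3j^{-2}\}$ | $1/2$ | $1/(2j^2)$ | $M_2=2jr$ | $V_2=r/j$ |

Decreasing CV visits type 2 first, which is the increasing-VMR order.

By (2), $p(V_2)\le1/M_2$. The submartingale property gives $U(V,x)\le\mathbb E\,U(V_2,x+B_{V-V_2})$. Integrating in $x$ and using (1), we get
$$F(V,x)\le\frac{2\sqrt{V_2}+\mathbb E(x+B_{V-V_2})^-}{M_2}.$$
Fix $k>0$ and take $x=-k\sqrt V$. The expectation is at most $\mathbb E(x+B_V)^-\le\sqrt V\,(k+\phi(k))$. For large $r$ we have $c-M\le x$, so $\Lambda(c-M)\le\Lambda(x)$. Hence
$$\limsup_{r\to\infty}\frac{M}{\sqrt V}\,\Lambda(c-M)\le\frac{M}{M_2}\Big(2\sqrt{V_2/V}+k+\phi(k)\Big)-k.$$

The ratios on the right depend only on $j$. As $j\to\infty$, we have $M/M_2\to1$ and $V_2/V\to0$, so the right side tends to $\phi(k)$. Choose $k$ with $\phi(k)<\varepsilon$, and then choose $j$ so that the right side is below $2\varepsilon$. The claim follows from (12). ∎
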